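# Stochastic Regret Minimization with Correlated Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The *stochastic regret* of a Bayesian bandit policy is the expected number of steps at which it fails to play the best arm. Guha and Munagala conjectured, and Sellke and Valiant proved, that Thompson Sampling is a 2-approximation for this objective when the arms are independent. For correlated arms its ratio is unbounded.

We show that the objective can be approximated without any independence. Let the prior be any distribution over $m$ explicitly listed scenarios. Each scenario assigns arbitrary reward distributions to $n$ arms and designates one best arm. We give an efficient policy that is an $O(\log^2(mn))$-approximation to the optimal policy, simultaneously for every horizon. The ratio does not depend on the horizon, the prior probabilities, the gaps, or the noise.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $o(\log(mn))$. Under the same assumption, the usual gap-weighted Bayesian regret has no polylogarithmic approximation on such priors.

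**Keywords:** Thompson Sampling; Correlated priors; Approximation algorithms

## 1. Introduction

A prize is hidden uniformly at random in one of $m$ boxes. At each step a player opens a box, and makes a mistake if it is the wrong one. There is one additional box that never holds the prize, but holds a note saying where the prize is. A sensible player reads the note and makes one mistake. A player who uses *probability matching* opens each box with the probability that it holds the prize. This player never reads the note, and makes $(m-1)/2$ mistakes on average. Examples of this kind appear in Russo and Van Roy (2018).

Thompson Sampling (TS) is probability matching for the multi-armed bandit problem (Thompson, 1933). Guha and Munagala (2014) proposed to judge it as an approximation algorithm, by comparing its expected number of mistakes with that of the optimal policy for the same prior. They proved a ratio of 2 for two arms and for Bernoulli point priors, and conjectured it for all independent priors. Sellke and Valiant (2026) proved the conjecture. The two-arm theorem allows correlation, but the example shows that the general theorem cannot.

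Correlation is often the reason for having a prior at all, since it lets one arm tell us about another. This raises two questions. *Can an efficient policy compete with the optimal one for every correlated prior? Does it matter that we count mistakes rather than lost reward?* For priors given as a list of scenarios, we answer both affirmatively.

**Approximation for Arbitrary Priors.** Our policy plays the most likely best arm exactly as often as TS does. It redirects the remaining probability to arms chosen for what they reveal. Its approximation ratio is polylogarithmic in the number of scenarios and arms, and depends on nothing else.

**The Role of the Objective.** We show that no such guarantee is possible for lost reward, under a standard complexity assumption. The objective that was introduced to explain TS therefore remains tractable in a setting where the usual objective does not.

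### 1.1. Preliminaries and Definitions

**Problem 1 (Correlated Bayesian MAB)** *There are $n\ge2$ arms and a set $\Theta$ of $m\ge 2$ scenarios. A hidden scenario $\theta^\ast$ is drawn from a known prior $p_1$ with full support. Given $\theta^\ast=\theta$, each play of arm $b$ returns an independent observation with known density $f_b^\theta$, relative to a fixed measure. Each scenario has one designated best arm $k(\theta)$. A policy plays one arm per step, based on its past observations and its own randomness.*

Typically $k(\theta)$ is the arm with the largest mean, with ties broken by a fixed rule. Our upper bound holds for any function $k$, and for observations in any standard Borel space.

**Definition 1 (Stochastic Regret)** *A play of an arm other than $k(\theta^\ast)$ is a mistake. The stochastic regret of a policy over $T$ steps is its expected number of mistakes. Its infimum over all policies is $OPT(T)$.*

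For densities $f,f'$ and $s\in(0,1)$, let
$$d^s(f,f')=1-\int f^{1-s}(f')^{s}\ \in[0,1].$$
We abbreviate $d_b^s(\theta,\theta')=d^s(f_b^\theta,f_b^{\theta'})$. The symmetric case $h=d^{1/2}$ is the squared Hellinger distance, and $h\le \mathrm{KL}/2$. We write $\mathbb E_\theta$ for expectation given $\theta^\ast=\theta$.

### 1.2. Our Results and Techniques

The policy, *Reinforced Probability Matching* (RPM), is defined in Section 2. It does not know the horizon. Each step evaluates $O(m^2n)$ integrals over the observation space, which are finite sums when the rewards have finite support. We count real arithmetic, logarithms and powers at unit cost.

**Theorem 2** *There is an absolute constant $C$ such that, for every instance of Problem 1 and every $T$, the stochastic regret of RPM is at most*
$$C\,\ln(mn)\,\ln\!\big(n\ln(mn)\big)\cdot OPT(T).$$
*In particular, RPM is an anytime $O(\log^2(mn))$-approximation.*

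The bound has no additive term. The next two results, proved in Appendix B, hold even for deterministic rewards in $[0,1]$ and a known, polynomially bounded horizon.

**Theorem 3** *There is a constant $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy is a $c_0\ln(mn)$-approximation for stochastic regret.*

**Theorem 4** *Let the reward regret be the expected sum, over the steps, of the best mean reward minus the mean reward of the arm played. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every fixed $\epsilon>0$, no polynomial-time policy is a $2^{\log^{1-\epsilon}(mn)}$-approximation for reward regret.*

#### 1.2.1. Analysis Roadmap and Techniques

Call the most likely best arm the *leader*. RPM explores with probability equal to the chance that the leader is wrong. It therefore suffices to bound the total amount of exploration.

We couple RPM with a benchmark policy that sees the same observations on the leader (Section 3). If some arm is very informative relative to the benchmark's number of mistakes, we charge the step to the entropy of the posterior. Otherwise we consider pairs of scenarios, one that favors the leader and one that does not. For each pair there are two possibilities:

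- The benchmark does not separate the pair. Then it also plays the leader wrongly, and we charge the step to those plays.
- The benchmark separates the pair using other arms. Then RPM multiplicatively increases the weights of those arms, which cannot happen too often.

One difficulty remains. An arm may gather evidence slowly and steadily, or rarely and decisively. Hellinger distance does not distinguish the two, yet over a long horizon they can differ in cost by a factor of $\log T$. RPM therefore measures each pair with its own divergence $d^s$, where $1/s$ is about the amount of evidence already collected on that pair. We must then show that this adaptive choice of $s$ is rarely misleading, without a union bound over the horizon (Appendix A).

### 1.3. Comparison with Earlier Work

The closest result is the factor 2 of Sellke and Valiant (2026) for independent arms. Theorem 2 removes independence, at the price of a polylogarithmic ratio and an explicit list of scenarios. Neither result implies the other.

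For correlated arms, information-ratio bounds (Russo and Van Roy, 2018) control regret in absolute terms, but not relative to the optimal policy. The instance-wise theory of Graves and Lai (1997) is asymptotic in $T$, and its finite-time versions (Wagenmaker and Foster, 2023) carry additive terms.

Multiplicative guarantees are known for identifying a scenario with few tests. The ratio is logarithmic for noiseless tests (Golovin et al., 2010; Gupta et al., 2017). The guarantees for noisy tests in Chen et al. (2015) and Gan et al. (2021) depend on how well the outcome distributions are separated. In those problems every test has a cost. Here the best arm is free, and the policy does not know which arm that is. We know of no earlier polylogarithmic approximation for Problem 1.

We borrow several ideas. Testing a current guess against its alternatives goes back to Chernoff (1959), and weighting pairs of scenarios by their posterior product to Golovin et al. (2010). The multiplicative update comes from online set cover (Alon et al., 2009). Comparison with a reference environment in Hellinger distance is a standard device (see Foster et al., 2021). Coupling policies through shared observations is used by both Guha and Munagala (2014) and Sellke and Valiant (2026).

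## 2. The Policy

Let $\mathcal F_t$ be the history of RPM before step $t$, and let $p_t$ be the posterior. The leader $a_t$ maximizes $p_t\{k=a\}$ over arms $a$. Let $r_t=p_t\{k\neq a_t\}$.

Each step is either a *leader play* of $a_t$ or an *exploratory play*. An exploratory play of arm $b$ has probability $x_b(t)$, where $\sum_b x_b(t)=r_t$. The *weights* and their total are
$$X_b(t)=\sum_{t'<t}x_b(t'),\qquad N_t=\sum_bX_b(t)=\sum_{t'<t}r_{t'}.$$

Let $\bar f_b=\sum_\theta p_t(\theta)f_b^\theta$. The mutual information of arm $b$ is $\sum_\theta p_t(\theta)\,\mathrm{KL}(f_b^\theta\,\|\,\bar f_b)$. Let $I_t$ be its maximum over the arms. Set $K=100\ln(mn)$.

**Definition 5** *For an ordered pair $(\theta,\theta')$, let $\Lambda_t$ be the likelihood ratio of $\theta'$ to $\theta$ on the exploratory observations before step $t$. If $0<\Lambda_t<\infty$, the* exponent *of the pair is the largest $s\in\{1/2,1/4,1/8,\dots\}$ with $\Lambda_t>2^{-2/s}/m$. The pair is* stale *if $\sum_bX_b(t)\,d_b^s(\theta,\theta')>K$, and* fresh *otherwise.*

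A stale pair is one that past exploration should have separated further than it did. By definition, the exponent satisfies
$$\Lambda_t^s>\frac1{4m},\qquad\text{and}\qquad \Lambda_t\le \frac{2^{-1/s}}{m}\ \text{ if } s<\tfrac12. \tag{1}$$

Define
$$g_b(t)=\frac1K\sum p_t(\theta)\,p_t(\theta')\,d_b^{s}(\theta,\theta').$$
The sum is over fresh pairs of positive posterior probability with $k(\theta)=a_t\ne k(\theta')$, each with its own exponent $s$. Then $g_b(t)\le1$, and freshness gives $\sum_bX_b(t)g_b(t)\le r_t$.

**Definition 6 (RPM)** *At step $t$, make a leader play with probability $1-r_t$. Divide the remaining probability among exploratory plays as follows:*

(a) *Give $r_t/3$ to an arm of largest mutual information.*

(b) *Give $X_b(t)g_b(t)/3$ to each arm $b$.*

(c) *Spread the rest, which is at least $r_t/3$, uniformly over the arms.*

Part (c) ensures that $x_b(t)\ge r_t/(3n)$, so $X_b(t)\ge N_t/(3n)$.

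Fix a horizon $T$ and write $N=N_{T+1}$. Step $t$ is a mistake with conditional probability at most $2r_t$. Hence
$$\text{the stochastic regret of RPM is at most }2\,\mathbb E N. \tag{2}$$

We will use the following change-of-measure bound repeatedly. It is proved in Appendix A.

**Lemma 7** *Consider an adaptive experiment in which arm $b$ returns draws from $f_b$. Let $\tau$ be a bounded stopping time, and let $\nu_b$ be the expected number of plays of $b$ up to $\tau$. Let $L_i$ be the likelihood ratio of alternative densities $(f'_b)$ to $(f_b)$ after $i$ plays. For $0<s\le1/2$,*
$$\Pr\big[L_i^s\notin[1/2,2]\text{ for some }i\le\tau\big]\le16\sum_b\nu_b\,d^s(f_b,f'_b).$$

## 3. Coupling with the Benchmark

Take any policy for $T$ steps and run it twice, forgetting the first run. This gives a policy $\pi$ for $2T$ steps. Let $R(\theta)$ be its expected number of mistakes in scenario $\theta$, and let $V=\sum_\theta p_1(\theta)R(\theta)$. By (2), it suffices to show that
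$$\mathbb EN=O\big(K\ln(nK)\big)\,V.$$
If $V=0$ then $r_1=0$ and RPM never errs, so assume $V>0$.

### 3.1. The Coupling

Given $\theta^\ast$, generate for each arm $a$ an independent *stream* of i.i.d. observations. The leader plays of $a$ read this stream in order. Exploratory plays use separate, independent observations.

We also run $n+1$ copies of $\pi$ in the same scenario, with independent random seeds:

- Copy $\pi^a$ reads its observations of arm $a$ from the stream of $a$, in order. It receives independent observations of the other arms.
- Copy $\pi^0$ receives independent observations of all arms.

Each copy has the law of $\pi$. Let $M_1$ be the number of mistakes of $\pi^{k(\theta^\ast)}$, and let $b_1,\dots,b_{M_1}$ be the arms it plays in these mistakes, in order. Let $M$ be $M_1$ plus the number of mistakes of $\pi^0$. Then $\mathbb EM_1=V$ and $\mathbb EM=2V$.

**Definition 8** *Let $B_t$ be the smallest integer $B\ge0$ with $\Pr[M>B\mid\mathcal F_t]\le1/100$. Let $c=10^{-4}$. Step $t$ is* regular *if $N_t\ge4B_t$ and $B_tI_t\le c$.*

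**Lemma 9** $\ \mathbb E\sum_{t\ \mathrm{not\ regular}}r_t=O(V\ln m)$.

**Proof** For an integer $j\ge1$, we have $B_t\ge j$ exactly when the martingale $\Pr[M\ge j\mid\mathcal F_t]$ exceeds $1/100$. Let $B^\ast=\max_tB_t$. Doob's maximal inequality gives $\Pr[B^\ast\ge j]\le100\Pr[M\ge j]$, and so $\mathbb EB^\ast\le200V$.

If $t$ is the last step with $N_t<4B_t$, then $B_t\ge1$ and $N_t+r_t\le5B_t$. All steps of this kind together contribute at most $5B^\ast$.

Now let $\Delta_t\ge0$ be the conditional expected decrease in the entropy of the posterior at step $t$. Part (a) of the policy gives $\Delta_t\ge r_tI_t/3$. Hence $r_t\le3B_t\Delta_t/c$ whenever $B_tI_t>c$. From the first step with $B_t\ge j$ onwards, the expected sum of the $\Delta_t$ is at most $\ln m$. Therefore
$$\mathbb E\sum_tB_t\Delta_t\le\ln m\sum_{j\ge1}\Pr[B^\ast\ge j]\le200V\ln m.\qquad\blacksquare$$

### 3.2. Regular Steps

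Condition on $\mathcal F_t$ at a regular step, and drop the subscript $t$ from $p,a,r,B,I$. Note that $4B\le N_t<T$.

In the *reference environment*, arm $b$ returns independent draws from $\bar f_b$. Denote its law by $Q$. During a run in this environment, say that $\theta$ has *exited* once the likelihood ratio of $(f_b^\theta)$ to $(\bar f_b)$ has left $[1/4,4]$. Thus an event of the run on which $\theta$ has not exited is at least $1/4$ as likely under $\theta$ as under $Q$. We also have
$$\sum_\theta p(\theta)\,h(\bar f_b,f_b^\theta)\le I/2\qquad\text{for every }b. \tag{3}$$

**Lemma 10** *At a regular step, $r\le1/2$.*

**Proof** Suppose not, so that every arm is best with probability less than $1/2$. Run $\pi^0$ in the reference environment for $4B$ plays, and let it choose one more arm. Draw $\theta\sim p$ independently of the run.

Each of the $4B+1$ choices differs from $k(\theta)$ with probability at least $1/2$. Hence more than $B$ of them differ with probability at least $(B+\frac12)/(3B+1)\ge1/3$. By Lemma 7 and (3), $\theta$ exits with probability at most $32BI\le32c$. Therefore
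$$\Pr[M>B\mid\mathcal F_t]\ge\tfrac14\big(\tfrac13-32c\big)>\tfrac1{100},$$
which contradicts the definition of $B$. ■

Let $u$ be the number of leader plays of $a$ so far, so that the first $u$ entries of its stream are known. Simulate $\pi^a$ on these entries. Answer its plays of other arms, called *outside plays*, from the reference environment. Exits are measured on the outside observations only. Stop at the first of the following events:

- EXIT: the scenarios that have exited have posterior mass more than $1/8$. This is checked after each outside observation.
- OVERRUN: the copy chooses its $(B+1)$-th outside play.
- REQUEST: the copy asks for entry $u+1$ of the stream.

One of these occurs, since $u+B<2T$. Let $\nu_b$ be the expected number of completed outside plays of $b$. Then $\sum_b\nu_b\le B$.

**Lemma 11** *We have $Q[\mathrm{REQUEST}]\ge0.88$. Moreover, for every arm $b$,*
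$$\nu_b\le11\;\mathbb E\big[\,\#\{i\le\min(B,M_1):b_i=b\}\ \big|\ \mathcal F_t\big].$$

**Proof** Until EXIT occurs, the scenarios with $k(\theta)=a$ that have not exited have mass at least $1/2-1/8=3/8$, by Lemma 10. So a choice of outside play made by the simulation is also made by the true copy $\pi^a$, jointly with $k(\theta^\ast)=a$, with at least $3/32$ of its $Q$-probability.

Applying this to the event that the $i$-th outside play is $b$, and summing over $i\le B$, gives the second claim. Applying it to OVERRUN gives
$$\tfrac3{32}\,Q[\mathrm{OVERRUN}]\le\Pr[M>B\mid\mathcal F_t]\le\tfrac1{100}.$$
Lemma 7, (3) and Markov's inequality give $Q[\mathrm{EXIT}]\le8\cdot16\cdot BI/2\le64c$. These two probabilities sum to less than $0.12$. ■

Call $\theta$ *good* if $p(\theta)>0$, $k(\theta)=a$, and $\sum_b\nu_b\,h(\bar f_b,f_b^\theta)\le2c$. By (3) and Markov's inequality, the last condition fails on mass at most $1/4$. The good scenarios therefore have mass at least $1/4$.

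Define
$$\varphi_{a,u}(\theta')=\Pr\big[\pi^a\text{ plays }a\text{ more than }u\text{ times}\ \big|\ \theta^\ast=\theta',\ \text{first }u\text{ entries of the stream of }a\big].$$
Conditioning also on $\mathcal F_t$ does not change this probability.

**Lemma 12** *Let $\theta$ be good, $p(\theta')>0$, and $0<s\le1/2$. If $\sum_b\nu_b\,d_b^s(\theta,\theta')\le1/640$, then $\varphi_{a,u}(\theta')\ge2^{-1/s}/10$.*

**Proof** By Lemma 7, $\theta$ exits with $Q$-probability at most $32c$. So REQUEST occurs without an exit of $\theta$ with $Q$-probability at least $0.8$.

Now draw the outside observations from $\theta$. Keep the same stopping rule, and also stop when $\theta$ exits. Then REQUEST has probability at least $0.2$. Before each completed play the likelihood ratio of $\theta$ to the reference is at most $4$, so arm $b$ is played at most $4\nu_b$ times in expectation.

Apply Lemma 7 to this experiment, with $\theta'$ as the alternative. The likelihood ratio of $\theta'$ to $\theta$ falls below $2^{-1/s}$ with probability at most $64/640=0.1$. With probability at least $0.1$, therefore, REQUEST occurs with this ratio at least $2^{-1/s}$. Changing measure to $\theta'$ proves the lemma. ■

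## 4. Correlated Priors: An $O(\log^2(mn))$-Approximation Analysis

At a regular step, consider the pairs $(\theta,\theta')$ with $\theta$ good, $p_t(\theta')>0$ and $k(\theta')\ne a_t$. Give each pair the mass $p_t(\theta)p_t(\theta')$. The total mass is at least $r_t/4$. With $s$ the exponent of the pair, assign it to the first class that applies:

1. *Stale*, as in Definition 5.
2. *Covered*, if $\sum_b\nu_b\,d_b^s(\theta,\theta')>1/640$.
3. *Shallow*, if $s=1/2$.
4. *Deep*, otherwise.

Let $W^{\rm st},W^{\rm cov},W^{\rm sh},W^{\rm dp}$ be the expected masses of these classes, summed over the regular steps. Then
$$\mathbb E\sum_{t\ \rm regular}r_t\le4\big(W^{\rm st}+W^{\rm cov}+W^{\rm sh}+W^{\rm dp}\big). \tag{4}$$

### 4.1. Pairs that the Benchmark Does Not Separate

**Lemma 13** $\ W^{\rm sh}\le80V$.

**Proof** By Lemma 12, a shallow pair has $\varphi_{a,u}(\theta')\ge1/40$. The shallow mass at step $t$ is therefore at most
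$$40\,\Pr\big[k(\theta^\ast)\ne a\text{ and }\pi^a\text{ plays }a\text{ more than }u\text{ times}\ \big|\ \mathcal F_t\big].$$
Independently of this event, RPM makes a leader play with conditional probability at least $1/2$, and then reads entry $u+1$ of the stream of $a$. Each entry is read at most once. Hence
$$W^{\rm sh}\le80\sum_a\mathbb E\big[\mathbf 1\{k(\theta^\ast)\ne a\}\cdot\#\{\text{plays of }a\text{ by }\pi^a\}\big]=80V.\qquad\blacksquare$$

**Lemma 14** $\ W^{\rm dp}\le20V$.

**Proof** Fix $(\theta,\theta')$ with $a=k(\theta)\ne k(\theta')$. Let $L_u$ be the likelihood ratio of $\theta'$ to $\theta$ on the first $u$ entries of the stream of $a$. Let $L'_t$ be this ratio on the leader plays of all other arms before step $t$. If $u_t$ entries of the stream of $a$ have been read before step $t$, then
$$p_t(\theta')\le\frac{p_t(\theta')}{p_t(\theta)}=\frac{p_1(\theta')}{p_1(\theta)}\,\Lambda_t\,L_{u_t}\,L'_t.$$
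When the pair is deep, (1) and Lemma 12 give $\Lambda_t\le10\,\varphi_{a,u_t}(\theta')/m$.

For any nonnegative $\mathcal F_t$-measurable $Z$, we have $\mathbb E[p_t(\theta)Z]=p_1(\theta)\,\mathbb E_\theta Z$. So this pair contributes at most
$$\frac{10\,p_1(\theta')}{m}\ \mathbb E_\theta\sum_t\mathbf 1\{a_t=a,\ r_t\le\tfrac12\}\,\varphi_{a,u_t}(\theta')\,L_{u_t}L'_t. \tag{5}$$

Each step in this sum is a leader play of $a$ with conditional probability at least $1/2$. Let $\tau_u$ be the step at which entry $u+1$ is read. The expectation in (5) is then at most
$$2\sum_{u\ge0}\mathbb E_\theta\big[\varphi_{a,u}(\theta')\,L_u\,L'_{\tau_u}\mathbf 1\{\tau_u\le T\}\big].$$
Given $\theta^\ast=\theta$ and the entire stream of $a$, the process $L'$ is a nonnegative supermartingale that starts at $1$. It does not change during step $\tau_u$. Optional stopping therefore removes the factor $L'_{\tau_u}\mathbf 1\{\tau_u\le T\}$. A change of measure gives
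$$\sum_u\mathbb E_\theta[\varphi_{a,u}(\theta')L_u]\le\sum_u\mathbb E_{\theta'}[\varphi_{a,u}(\theta')]=\mathbb E_{\theta'}[\#\{\text{plays of }a\text{ by }\pi\}]\le R(\theta').$$
Thus (5) is at most $20\,p_1(\theta')R(\theta')/m$. Sum over $\theta$ and $\theta'$. ■

### 4.2. The Potential Function

For the covered pairs, we track the weights that RPM places on the arms of the benchmark's mistakes. Define
$$\Phi_t=\sum_{i=1}^{M_1}\ln\Big(1+\frac{n\,X_{b_i}(t)}{i}\Big).$$
This potential starts at zero and never decreases. It is used only in the analysis.

**Lemma 15** $\ W^{\rm cov}\le5\cdot10^4\,KV\big(1+\ln(1+n\,\mathbb EN/V)\big)$.

**Proof** Covered pairs are fresh, so they appear in the definition of $g_b$. By Lemma 11, their mass at a regular step is at most
$$640K\sum_b\nu_b\,g_b(t)\le640\cdot11\,K\ \mathbb E\Big[\sum_{i\le\min(B_t,M_1)}g_{b_i}(t)\ \Big|\ \mathcal F_t\Big].$$

For $i\le B_t$, regularity gives $X_b(t)\ge N_t/(3n)\ge i/n$ for every arm $b$. Part (b) of the policy raises $X_b$ by at least $X_bg_b/3$. The $i$-th term of $\Phi$ therefore rises by at least $\ln(1+g_{b_i}/6)\ge g_{b_i}/7$. It follows that $W^{\rm cov}\le640\cdot77\,K\,\mathbb E\Phi_{T+1}$.

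Using $X_b\le N$ and $j!\ge(j/e)^j$,
$$\Phi_{T+1}\le\sum_{i\le M_1}\ln\frac{M_1+nN}{i}\le M_1+M_1\ln\Big(1+\frac{nN}{M_1}\Big),$$
where the right side is $0$ if $M_1=0$. This expression is jointly concave in $(M_1,N)$. Jensen's inequality completes the proof. ■

### 4.3. Completing the Proof

The last ingredient says that a pair is stale during only a small fraction of the exploration. It is proved in Appendix A.

**Lemma 16** *For every ordered pair $(\theta,\theta')$,*
$$\mathbb E_\theta\sum_{t\le T}r_t\,\mathbf 1\{(\theta,\theta')\text{ is stale at }t\}\le\frac{\mathbb E_\theta N}{8m}.$$

**Proof of Theorem 2** Every pair in (4) has $p_t(\theta')\le r_t$. Lemma 16 therefore gives
$$W^{\rm st}\le\sum_{\theta,\theta'}p_1(\theta)\,\frac{\mathbb E_\theta N}{8m}=\frac{\mathbb EN}{8}.$$
Let $z=\mathbb EN/V$, which is finite since $N\le T$. Combining (4) with Lemmas 9, 13, 14 and 15 gives
$$z\le\frac z2+C_1K\big(1+\ln(1+nz)\big)$$
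for an absolute constant $C_1$. Hence $z=O(K\ln(nK))$. The theorem follows from (2), on letting $V$ approach $2\,OPT(T)$. ■

## 5. Conclusion

For an arbitrary prior on an explicit list of scenarios, stochastic regret can be approximated within $O(\log^2(mn))$ by one policy for all horizons. Two questions remain open.

The first is the gap between Theorems 2 and 3. One logarithm in our bound comes from controlling unlucky pairs, and the other from the multiplicative update. We do not know whether both are needed, and we have not optimized constants.

The second concerns succinct priors. RPM runs in time polynomial in the number of scenarios, while TS handles product priors of exponential support. It would be interesting to treat both at once, for instance for priors made of independent blocks with arbitrary correlation inside each block.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 7

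Let $Y_i=L_i^s$. Let $\sigma$ be the earlier of $\tau$ and the first time $Y$ leaves $[1/2,2]$.

A play of $b$ multiplies the conditional mean of $Y$ by $1-d^s(f_b,f'_b)$. Since $Y_i\le2$ for $i<\sigma$,
$$1-\mathbb EY_\sigma\le2\sum_b\nu_b\,d^s(f_b,f'_b).$$
Since $2s\le1$, the process $Y^2$ is a supermartingale. Therefore
$$\mathbb E(1-Y_\sigma)^2\le2(1-\mathbb EY_\sigma)\le4\sum_b\nu_b\,d^s(f_b,f'_b).$$
On leaving the interval, $(1-Y_\sigma)^2>1/4$. Markov's inequality gives the claim. ■

### A.2. Proof of Lemma 16

Condition throughout on $\theta^\ast=\theta$, and write $d_b^s=d_b^s(\theta,\theta')$. For $0<s\le1/2$,
$$\mathbb E[\Lambda_{t+1}^s\mid\mathcal F_t]=\Lambda_t^s\Big(1-\sum_bx_b(t)d_b^s\Big).$$
Hence $\Lambda_t^s\exp\big(\sum_bX_b(t)d_b^s\big)$ is a supermartingale. So is $\Lambda_t$.

**Step 1: the likelihood ratio is rarely large.** Let $A=768mn^2$ and $Y_t=\sqrt{\Lambda_t}$. Call step $t$ *misled* if $Y_t>A+2$. We claim that
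$$\mathbb E\sum_tr_t\mathbf 1\{t\text{ misled}\}\le\frac{6n}{A}\,\mathbb EN. \tag{6}$$
Let $\bar h=\max_bd_b^{1/2}$. If $\bar h=0$ then $Y_t\equiv1$ and the claim is trivial. Otherwise let $\gamma_t=\sum_bx_b(t)d_b^{1/2}$, which lies between $r_t\bar h/(3n)$ and $r_t\bar h$.

Consider $\psi(y)=\min\{(y-1)^2,\ 1+Ay\}$ for $y\ge0$. The first branch is the minimum exactly when $y\le A+2$. We bound $\psi(Y_{t+1})$ by the branch that is active at $Y_t$:

- At a step that is not misled, $\psi(Y_t)$ increases in conditional expectation by at most $2Y_t\gamma_t\le2(A+2)\gamma_t$.
- At a misled step, it decreases in conditional expectation by at least $AY_t\gamma_t\ge A(A+2)\gamma_t$.

Since $\psi\ge0$ and $\psi(Y_1)=0$, we obtain $A\,\mathbb E\sum_t\gamma_t\mathbf 1\{t\text{ misled}\}\le2\,\mathbb E\sum_t\gamma_t$. This gives (6).

**Step 2: only polynomially many exponents matter at each scale.** It suffices to count the stale steps whose exponent is at least $2^{-J}$, with a bound independent of $J$, and then let $J\to\infty$.

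Put $e_b(s)=d_b^s/(1-s)$, so that $d_b^s\le e_b(s)\le2d_b^s$. This function is nondecreasing in $s$. Indeed, for $s<s''$ and $\alpha=(1-s'')/(1-s)$, the weighted AM–GM inequality gives
$$f^{1-s''}(f')^{s''}\le\alpha f^{1-s}(f')^s+(1-\alpha)f',$$
and hence $d_b^{s''}\ge\alpha\,d_b^s$.

Fix a real number $y>K$. Define the *signature* of $s\in\{2^{-1},\dots,2^{-J}\}$ to be the vector
$$\big(\lfloor\min\{y\,e_b(s),\,4nK\}\rfloor\big)_{b\le n}.$$
By monotonicity there are at most $4n^2K+1$ signatures. Let $S_y$ contain the smallest exponent of each signature. This set is deterministic.

For $0\le v<N$, let $t(v)$ be the step with $N_t\le v<N_{t+1}$. This is a stopping time, since $N_{t+1}$ is $\mathcal F_t$-measurable. Suppose that $y<N$, and put $y'=y/(8n)$. For each arm,
$$X_b(t(y))\ge\frac{y-1}{3n}\ge\frac{y}{4n},\qquad X_b(t(y'))\le y'=\frac{y}{8n}. \tag{7}$$

Suppose the pair is stale at $t(y)$ with exponent $s$. Let $s'\in S_y$ have the same signature, so that $s'\le s$. By (1), $\Lambda_{t(y)}^{s'}\ge1/(4m)$. We also have
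$$e_b(s')\ge\min\{e_b(s),\,4nK/y\}-1/y.$$
If $e_b(s)\le4nK/y$ for every $b$, then staleness and $N_{t(y)}\le y$ give $\sum_bX_b(t(y))e_b(s')\ge K-1$. Otherwise a single arm gives the same bound, by (7). Using (7) again and $d_b^{s'}\ge e_b(s')/2$,
$$\sum_b\big(X_b(t(y))-X_b(t(y'))\big)\,d_b^{s'}\ge\frac{K-1}{4}. \tag{8}$$

**Step 3: integrating over scales.** If $t(y')$ is not misled, then $\Lambda_{t(y')}^{s'}\le A+2$. For each fixed $s'\in S_y$, apply optional stopping and Markov's inequality to the exponential supermartingale between $t(y')$ and $t(y)$. With (8), this gives
$$\Pr[y<N,\ t(y)\text{ stale}]\le\Pr[y'<N,\ t(y')\text{ misled}]+\eta\,\Pr[y'<N],$$
where
$$\eta=(4n^2K+1)\cdot4m\,(A+2)\,e^{-(K-1)/4}.$$
For $y\le K$ the left side is zero, because staleness requires $N_t>K$.

Integrate over $y$. The left side becomes $\mathbb E\sum_tr_t\mathbf 1\{t\text{ stale}\}$. By (6), the right side becomes at most $8n(6n/A+\eta)\,\mathbb EN$.

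The first term is $48n^2/A=1/(16m)$. Since $e^{-K/4}=(mn)^{-25}$ and $mn\ge4$, the second satisfies
$$8n\eta\le2\cdot10^7\,m^3n^6\,(mn)^{-25}\le\frac1{16m}.$$
This proves the lemma. ■

## Appendix B. Hardness of Approximation

Both reductions use a *null* scenario of prior probability $1/2$. The other scenarios share the remaining probability equally. Rewards are deterministic, so fixing a policy's random seed fixes its run in each scenario. We call its run in the null scenario the *null run*.

### B.1. Proof of Theorem 3

For some constant $c'>0$, it is NP-hard to approximate set cover within $c'\ln\ell$ on instances with $\ell$ elements and polynomially many sets (Raz and Safra, 1997).

Given such an instance, create one scenario for each element $e\in\{1,\dots,\ell\}$, in addition to the null scenario. Set $T=4\ell^2$. The arms are as follows:

- A default arm always pays $1/2$.
- For each set $S$, an arm pays $e/(3\ell)$ in each scenario $e\in S$, and $0$ otherwise.
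- For each element $e$, an arm pays $1$ in scenario $e$, and $0$ otherwise.

If there is a cover of size $\kappa$, playing its arms identifies the scenario. Hence $OPT(T)\le\kappa$.

Conversely, fix a policy and its seed. Let $\mathcal C$ consist of the sets played in the null run, with each element arm replaced by a set containing that element.

- If $\mathcal C$ is a cover, the null scenario contributes at least $|\mathcal C|/2$ to the stochastic regret.
- If $\mathcal C$ misses $e$, the run in scenario $e$ equals the null run and consists entirely of mistakes. This contributes $T/(2\ell)=2\ell$.

Output $\mathcal C$ in the first case, and any cover of size at most $\ell$ in the second. A $\rho$-approximate policy then yields covers of expected size at most $2\rho\kappa$. Since $\ln(mn)=O(\ln\ell)$, the theorem follows. ■

### B.2. Proof of Theorem 4

Consider a monotone formula that is an AND of clauses, where each clause is an OR of terms and each term is an AND of variables. For every $\epsilon>0$, it is NP-hard to approximate the minimum number of true variables in a satisfying assignment within $2^{\log^{1-\epsilon}\ell}$, where $\ell$ is the size of the formula (Dinur and Safra, 2004).

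We may assume that $\ell\ge2$ bounds the total number of variables, terms and clauses, that terms are nonempty, and that each term belongs to one clause. Let $\gamma=1/(2\ell^2)$, $\beta=\gamma/\ell$ and $T=1/\beta$.

Create one scenario for each variable and each clause, in addition to the null scenario. Each has probability at least $1/(2\ell)$. The arms are as follows:

- A default arm always pays $1/2$.
- The arm of variable $v$ pays $1/2-2\gamma$ in scenario $v$, and $1/2-\gamma$ otherwise.
- The arm of a term pays $0$ in the scenarios of its variables, $1/2+\beta$ in the scenario of its clause, and $1/2-\beta$ otherwise.

Suppose a satisfying assignment has $\kappa$ true variables. Play their arms first, and switch to the default arm for good if one reveals its scenario. Otherwise play one satisfied term of each clause. Keep a term that pays $1/2+\beta$, and use the default arm if there is none. No play pays $0$, so the reward regret is at most $2\gamma\kappa+2\beta\ell\le4\gamma\kappa$.

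Conversely, fix a policy and its seed, and let $U$ be the set of variables played in the null run. There are three cases.

1. Some term is played before all its variables have been played. Take the first such play, and a variable $v$ of that term that has not yet been played. The run in scenario $v$ agrees with the null run up to that play, and then loses $1/2$. The reward regret is at least $1/(4\ell)=\gamma\ell/2$.
2. No term of some clause is played. The run in that clause's scenario equals the null run and loses at least $T\beta=1$. The reward regret is again at least $\gamma\ell/2$.
3. Otherwise $U$ satisfies the formula, and the null scenario contributes at least $\gamma|U|/2$.

Output $U$ in the third case, and all the variables in the other two. The output is a satisfying assignment of size at most $2/\gamma$ times the reward regret for that seed. A $\rho$-approximate policy therefore yields assignments of expected size at most $8\rho\kappa$. Since $m,n\le\ell+1$, the theorem follows after adjusting $\epsilon$. ■
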